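\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ws}{w^*}
\newcommand{\Hi}{H^{-1}}
\newcommand{\Nh}{N_{1/2}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dmin}{D_{\min}}

\title{The Price of Model Mis-specification in Stochastic Approximation:\\ burn-in, mini-batching, and the first order oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged stochastic gradient descent (SGD) matches the empirical risk minimizer (ERM) in the limit of infinitely many samples. This work asks how many samples an \emph{arbitrary} algorithm needs in order to do so when it sees one gradient per sample. It answers the question up to logarithmic factors, for smooth convex losses and starting points near the optimum.

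Let $N$ be the sample size at which the minimax error first falls inside the region where the risk is nearly quadratic. Let $\kappa$ be the condition number and $\rho$ the degree of model mismatch. We construct strongly convex problems on which the ERM attains the minimax rate after $\mathcal{O}(N)$ samples, while no algorithm in the stochastic first order oracle model improves on its starting point by more than a constant factor before $\Omega(N\sqrt{\min\{\kappa,\rho\}})$ samples. The bound allows arbitrary computation and memory, and holds with known isotropic Gaussian noise in dimension polynomial in $\kappa$.

We then give matching upper bounds. A streaming mini-batch method attains the minimax rate, with the optimal constant, after $\tO(\kappa+\sqrt{\kappa}N)$ samples. A preconditioned version needs $\tO(\sqrt{\rho}N)$ samples plus a term independent of $N$. When each sample may be queried at two points, $\tO(\kappa+N)$ samples suffice. Thus mis-specification has a price that no choice of step sizes, momentum or preconditioner removes, and a second look at each sample removes it.
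\end{abstract}

\section{Introduction and Problem Setup}

The statistical case for SGD rests on a theorem of \citet{ruppert} and \citet{pj}. An algorithm that takes one gradient from each sample and then discards the sample is asymptotically as accurate as the ERM, on every regular problem. For the user of such an algorithm, the relevant quantity is its \emph{burn-in}: the sample size at which this guarantee takes effect.

\citet{jain18a} studied burn-in for least squares regression (LSR) and found that it depends on whether the model is correct. On a mis-specified problem, tail-averaged SGD may need a step size smaller by a mismatch factor as large as the dimension. They contrasted this with streaming SVRG \citep{frostig}, which pays no such price. They also pointed out that streaming SVRG lies outside the first order oracle model, because it evaluates each sample at two points.

This leaves a basic question. Is the price of mis-specification a defect of SGD, or a limit of the oracle? This paper shows that for least squares it is a defect of SGD. For general smooth convex losses it is a limit of the oracle, and it equals the square root of the mismatch factor.

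\subsection{Problem Setup and Notations}

We minimize $L(w)=\E_z[\ell(w;z)]$ over $w\in\R^d$, and $\ws$ denotes the minimizer. We write $\|v\|_A^2=v^\top Av$, and $\|\cdot\|$ for the Euclidean and spectral norms. The Hessian, the noise and the noise covariance at the optimum are
\[
H=\nabla^2L(\ws),\qquad \xi(z)=\nabla\ell(\ws;z),\qquad \Sigma=\E[\xi\xi^\top]\neq0 .
\]
We call the problem \emph{well-specified} if $\Sigma$ is a multiple of $H$. This is the case for maximum likelihood in a correct model, and for LSR with additive noise.

\subsubsection{Assumptions}
\begin{itemize}
\item[$(\mathcal A1)$] \textbf{Smoothness:} Each $\ell(\cdot;z)$ is convex and has an $R^2$-Lipschitz gradient.
\item[$(\mathcal A2)$] \textbf{Local quadratic model:} $H\succeq\mu I$ for some $\mu>0$, and for some $M>0$,
\[
\|\nabla L(w)-H(w-\ws)\|_{\Hi}\le M\|w-\ws\|_H^2\qquad\text{whenever }\|w-\ws\|_H\le 1/M .
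\]
\item[$(\mathcal A3)$] \textbf{Sub-exponential noise:} For some $K\ge1$, all $v$ and all integers $p\ge2$,
$\E|\ip{v}{\xi}|^p\le\frac{p!}{2}K^{p-2}(v^\top\Sigma v)^{p/2}$.
\end{itemize}
$(\mathcal A2)$ is an affine invariant form of the linearization condition used by \citet{pj}. It holds for self-concordant risks, with $M$ a constant multiple of the self-concordance parameter. For LSR it holds with every $M>0$. Integrating it along a segment gives, for $\eta=w-\ws$ with $\|\eta\|_H\le1/M$,
\begin{equation}\label{eq:risk}
\big|L(w)-L(\ws)-\tfrac12\|\eta\|_H^2\big|\le\tfrac M3\|\eta\|_H^3 .
\end{equation}

\subsubsection{Important Quantities}
\begin{itemize}
\item \textbf{Condition number:} $\kappa=R^2/\mu$.
\item \textbf{Noise level:} $\sigma^2=\Tr(\Hi\Sigma)$.
\item \textbf{Initial error:} $D_0$ is a known upper bound on $\|w_0-\ws\|_H$.
\item \textbf{Critical sample sizes:}
\[
N=M^2\Tr(\Hi\Sigma),\qquad \Nh=M^2\,\Tr(H^{-1/2}\Sigma)/\sqrt\mu .
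\]
These satisfy $N\le\Nh\le\sqrt\kappa N$.
\item \textbf{Model mismatch:} $\rho=d\,\|H^{-1/2}\Sigma H^{-1/2}\|/\sigma^2\in[1,d]$.
\end{itemize}
A problem is well-specified exactly when $\rho=1$. The mismatch factor $\rho_{\rm m}$ of \citet{jain18a} equals $\rho$ when $H$ and $\Sigma$ commute. In general the two differ by at most a factor $2\log_2(2\kappa)$ (Lemma~\ref{lem:rho}).

\subsubsection{One-Point and Two-Point Oracles}
A \emph{one-point algorithm} works in the usual stochastic first order oracle model. At step $t$ it chooses $w_t$ and receives $\nabla\ell(w_t;z_t)$ for a fresh sample $z_t$. Its queries and its output may be any randomized measurable functions of the past. This covers mini-batching, tail-averaging, model averaging, momentum, and adaptive or quasi-Newton preconditioning. A \emph{two-point algorithm} may query each sample at two points. Algorithms are given the scalar parameters of the problem, and $n$ always counts samples.

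\subsubsection{Optimal Error Rates}
The asymptotic excess risk of the ERM is $\sigma^2/(2n)$, and this is locally minimax \citep{vdv,duchiruan}. An error of this order falls inside the ball of $(\mathcal A2)$ once $n\gtrsim N$. So $N$ is the natural benchmark for the burn-in.

\emph{Goal:} Determine how much larger than $N$ the burn-in of a one-point algorithm must be.

\subsection{This Paper's Contributions}
\begin{itemize}
\item Theorem~\ref{thm:lower} shows that every one-point algorithm needs $\Omega(N\sqrt{\min\{\kappa,\rho\}})$ samples to make progress. At every sample size, a one-point algorithm can therefore be worse than the ERM by a factor of order $\sqrt\kappa$ (Corollary~\ref{cor:erm}).
\item Theorem~\ref{thm:upper} gives a streaming one-point algorithm with burn-in $\tO(\kappa+\Nh)$ on every instance. It uses $\tO(d)$ memory and $\tO(\sqrt{\|H\|/\mu})$ serial updates. With two-point queries, the same algorithm has burn-in $\tO(\kappa+N)$. This separates the two oracles by a factor of $\sqrt\kappa$, up to logarithms.
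\item Theorem~\ref{thm:rho} shows that mis-specification is the cause. When $N$ is large compared with $d$ and $\kappa$, $\tO(\sqrt\rho N)$ one-point queries suffice. For well-specified problems there is no polynomial gap.
\end{itemize}
The upper bounds are local: they require $D_0\le1/(M\cdot\mathrm{polylog})$. The lower bound holds for such starting points as well. For LSR the requirement is vacuous. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
\textbf{Result}&\textbf{Losses}&\textbf{Oracle}&\textbf{Start}&\textbf{Burn-in}\\\hline
Tail-averaged SGD \citep{jain18a}&LSR&one-point&any&$\kappa\rho_{\rm m}$\\\hline
Streaming SVRG \citep{frostig}&self-concordant&two-point&any&$\kappa^2(1+N)$\\\hline
Theorem~\ref{thm:lower} (lower bound)&$(\mathcal A1)$--$(\mathcal A3)$&one-point&local&$N\sqrt{\min\{\kappa,\rho\}}$\\\hline
Theorem~\ref{thm:upper}&$(\mathcal A1)$--$(\mathcal A3)$&one-point&local&$\kappa+\sqrt\kappa N$\\\hline
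Theorem~\ref{thm:rho}&$(\mathcal A1)$--$(\mathcal A3)$&one-point&local&$d^2\kappa^2+\sqrt\rho N$\\\hline
Theorem~\ref{thm:upper}&$(\mathcal A1)$--$(\mathcal A3)$&two-point&local&$\kappa+N$\\\hline
Corollary~\ref{cor:lsr}&LSR&one-point&any&$\kappa$\\\hline
\end{tabular}
\caption{Sample size needed for the minimax rate, omitting logarithmic and other lower order factors. The first two rows need weaker moment assumptions than $(\mathcal A3)$.}\label{tab}
\end{table}

\emph{Paper organization:} Section~\ref{sec:rel} discusses earlier work, Section~\ref{sec:main} states the results, and Section~\ref{sec:out} explains the ideas. The appendix contains complete proofs.

\section{Related Work}\label{sec:rel}

\emph{Matching the ERM with one gradient per sample:} \citet{bach11} gave non-asymptotic bounds for averaged SGD with the optimal leading term. For LSR, \citet{jain18a,jain18b} obtained geometric and accelerated decay of the initial error. \citet{chen26} treat generalized linear prediction without variance reduction, with a bound that contains an additional mis-specification term. \citet{jiang26} exhibit problems on which averaged SGD has a long burn-in. These results concern particular algorithms.

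\emph{Variance reduction:} Streaming SVRG \citep{frostig}, ROOT-SGD \citep{li22} and VISOR \citep{jiang26} reach instance-dependent rates by evaluating samples at two points. \citet{ostrovskii} study the critical sample size of the ERM itself under self-concordance. The local minimax lower bounds of \citet{jiang26} apply to estimators that see whole samples, so they do not distinguish the two oracles.

\emph{Oracle models and optimality:} The classical lower bounds \citep{ny,agarwal,raginsky} are worst case bounds, and one-point methods attain them. \citet{foster} separate the gradient oracle from full access to the samples by a logarithmic factor, for the problem of making the gradient small. \citet{arjevani} formalize oracles with several queries per sample in non-convex optimization. We are not aware of an earlier separation, for convex problems, that is polynomial in the condition number.

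\emph{Origins of the techniques:} The hard instance starts from the chain quadratic of \citet{ny} and \citet{nesterov}. Hiding a chain by a random rotation and small dead zones is an idea of \citet{woodworth}. Tracking how information about a hidden vector grows with the queries is in the spirit of \citet{simchowitz}. The new point is that each link of the chain costs $N$ samples rather than one query.

The inner loop of the upper bound is a form of aggregated momentum \citep{lucas}. Its frequency domain analysis follows the idea behind the corner gradient descent of \citet{yarotsky}. Querying at extrapolated points appears in the gradient transport method of \citet{arnold}. The last epoch is a classical one-step estimator \citep{vdv}, and preconditioning by the gradient covariance goes back to natural gradient methods \citep{amari}.

\section{Main Results}\label{sec:main}

Throughout, $C$ and $c$ denote positive universal constants.

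\emph{A lower bound for all one-point algorithms:} We begin with the main result.

\begin{theorem}\label{thm:lower}
Let $Q\ge C$, $M,\sigma>0$, $0<D_0\le1/M$ and $d\ge CQ^5/(MD_0)^4$. There is a family of problems on $\R^d$ with the following properties.
\begin{enumerate}
\item Each has the form $\ell(w;z)=L(w)+\ip zw$ with $L$ strongly convex and $z\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is a multiple of the identity and is common to the family.
\item Each satisfies $(\mathcal A1)$--$(\mathcal A3)$ with the given $M$ and $\sigma$, with $K=1$, and with $\rho\le\kappa\le Q$. The point $w_0=0$ satisfies $\|w_0-\ws\|_H\le D_0$.
\item For every one-point algorithm that uses $n\le c\sqrt Q\,N$ samples, there is a problem in the family on which its output $\widehat w$ satisfies
\[
L(\widehat w)-L(\ws)\ge cD_0^2\qquad\text{with probability at least }1-e^{-c\sqrt Q}.
\]
\end{enumerate}
\end{theorem}

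The dimension does not depend on $N$. So the theorem covers the classical regime in which $n$ is far larger than any power of $d$.

\begin{corollary}\label{cor:erm}
Let $n\ge1$, $\sigma>0$, $Q\ge C$ and $d\ge CQ^5$. For every one-point algorithm with $n$ samples, there is a smooth strongly convex problem with $\kappa\le Q$ on which, with probability at least $0.99$ each,
\[
L(\widehat w)-L(\ws)\ge c\sqrt Q\,\frac{\sigma^2}{n}\qquad\text{and}\qquad L(\widehat w_{\rm ERM})-L(\ws)\le400\,\frac{\sigma^2}n .
\]
\end{corollary}

\emph{Remarks:} The hard risks are analytic near $\ws$, but their Hessians jump elsewhere. If the dimension may be as large as $e^{C\sqrt Q}$, the same proof works for the square root of a quadratic plus a ridge term. That function is analytic and its Hessian is Lipschitz in the $H$-norm; see the end of Appendix~\ref{app:pflower}.

\subsection{A Streaming Mini-Batch Method with Optimal Burn-in}

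Algorithm~\ref{alg:outer} takes a logarithmic number of approximate Newton steps. Each Newton system is solved by Algorithm~\ref{alg:inner}, with gradient differences in place of Hessian-vector products. Before the solve, the right hand side is \emph{amplified} to the largest scale on which the risk is still nearly quadratic. This makes the gradient noise as small as possible relative to the signal.

Fix $\varepsilon,\delta\in(0,1/2]$ and a step size $\gamma$ with $1/(2R^2)\le\gamma\le1/(2\|H\|)$. For a large enough universal $C$, put
\begin{gather*}
\Lambda=\frac{CK}{\varepsilon}\ln\frac{n(2+D_0/\sigma)}{\delta},\qquad r=\frac{\Lambda^{-14}}{M},\qquad T=\Big\lceil\frac{\Lambda^6}{\sqrt{\gamma\mu}}\Big\rceil,\qquad m=\Big\lfloor\frac n\Lambda\Big\rfloor,\qquad b=\Big\lfloor\frac mT\Big\rfloor,\\
J=\lceil\log_2T\rceil+2,\qquad\beta_j=\frac1{1+2^{2-j}},\qquad\Dmin=\frac{\Lambda^2\sigma}{\sqrt n},\qquad E=\max\Big\{0,\Big\lceil\log_2\frac{D_0}{\Dmin}\Big\rceil\Big\}.
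\end{gather*}
The notation $\tO$ hides powers of $\Lambda$. No attempt is made to optimize these powers.

\begin{algorithm}[t]
\caption{Minibatch-Solve$(w,f)$, which approximates $-\Hi f$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE $v_0\gets0$, $u\gets0$, and $p_j\gets0$ for $j=1,\dots,J$
\FOR{$t=0,\dots,T-1$}
\STATE Draw $z_1,\dots,z_b$. One-point: draw fresh $z'_1,\dots,z'_b$. Two-point: set $z_i'=z_i$.
\STATE $g_t\gets f+\frac1b\sum_{i}\big(\nabla\ell(w+v_t;z_i)-\nabla\ell(w;z_i')\big)$
\STATE $p_j\gets\beta_j(p_j+g_t)$ for all $j$, and then $u\gets u+\frac1J\sum_jp_j$
\STATE $v_{t+1}\gets-\gamma\big(u+\frac1J\sum_j\beta_jp_j\big)$
\ENDFOR
\RETURN $v_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Amplified-Newton}\label{alg:outer}
\begin{algorithmic}[1]
\FOR{$e=0,\dots,E$}
\STATE $D^{(e)}\gets\max\{2^{-e}D_0,\Dmin\}$ and $S\gets r/(2D^{(e)})$
\STATE $m_e\gets m$ if $e<E$, and $m_e\gets\lceil(1-\varepsilon)n\rceil$ if $e=E$
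\STATE $\widehat g\gets$ average of $m_e$ fresh stochastic gradients at $w_e$
\STATE $w_{e+1}\gets w_e+S^{-1}\cdot\text{Minibatch-Solve}(w_e,S\widehat g)$
\ENDFOR
\RETURN $\widehat w=w_{E+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $(\mathcal A1)$--$(\mathcal A3)$ hold, that $D_0\le r$, and that
\[
n\ge\Lambda^{50}(\kappa+\Nh)\ \text{ in the one-point version},\qquad n\ge\Lambda^{50}(\kappa+N)\ \text{ in the two-point version}.
\]
Then Algorithm~\ref{alg:outer} uses at most $n$ samples, stores $\mathcal O(J)$ vectors, and makes $\tO(1/\sqrt{\gamma\mu})$ serial updates. On an event $\mathcal E$ of probability at least $1-\delta$,
\begin{equation}\label{eq:linear}
\big\|\widehat w-\ws+\Hi\bar\xi\big\|_H\le\varepsilon\sigma/\sqrt n ,
\end{equation}
where $\bar\xi$ is the average of $\xi(z)$ over the $m_E$ samples of the last gradient estimate. Moreover,
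\[
\E\big[(L(\widehat w)-L(\ws))\,\mathbf 1_{\mathcal E}\big]\le(1+10\varepsilon)\,\frac{\sigma^2}{2n}.
\]
\end{theorem}

\emph{Remarks:} Since $\Nh\le\sqrt\kappa N$, Theorems~\ref{thm:lower} and~\ref{thm:upper} describe the worst case learning curve when $N\ge\sqrt\kappa$. The risk stays at its initial level for about $\sqrt\kappa N$ samples. A polylogarithmic factor later, it has dropped to the minimax rate. The additive $\kappa$ is needed even for LSR \citep[Section~1.2]{jain18b}.

On the hard instances, at the burn-in threshold, the algorithm makes about $\sqrt\kappa$ updates with batch size about $N$. Each update consumes as many samples as the ERM needs in total, and Theorem~\ref{thm:lower} shows that the resulting total cannot be reduced.

\subsection{The Role of Mis-specified Models}

\emph{General losses:} In a well-specified problem, the covariance of the gradients reveals the Hessian. The next result shows that this information degrades gradually as the mismatch grows.

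\begin{theorem}\label{thm:rho}
Suppose that $(\mathcal A1)$--$(\mathcal A3)$ hold, that $D_0\le r$, and that $n\ge6\Lambda^{50}(\sqrt\rho\,N+d\kappa^2)$. There is a one-point algorithm with $n+\lceil12K^2d^2\kappa^2/\delta\rceil$ samples that satisfies both error bounds of Theorem~\ref{thm:upper}, on an event of probability at least $1-2\delta$.
\end{theorem}

This algorithm stores a $d\times d$ preconditioner. Together with Theorems~\ref{thm:lower} and~\ref{thm:upper}, it shows that the worst case cost of the one-point oracle is $\widetilde\Theta(N\sqrt{\min\{\kappa,\rho\}})$ samples, for $d$ as in Theorem~\ref{thm:lower}, fixed $\delta$, and $N\ge d^2\kappa^2$.

\emph{Least squares:} For LSR we may take $M$ so small that $\Nh\le1$ and $D_0\le r$. This gives the following.

\begin{corollary}\label{cor:lsr}
Consider LSR with $\|x\|^2\le R^2$ almost surely, $H\succeq\mu I$, and $(\mathcal A3)$. From any starting point, the one-point version of Algorithm~\ref{alg:outer} satisfies the conclusions of Theorem~\ref{thm:upper} once $n\ge2\Lambda^{50}\kappa$, whatever the value of $\rho$.
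\end{corollary}

So the step size separation of \citet[Lemma~3]{jain18a} is specific to SGD. It becomes a limit of the oracle when the loss is not quadratic, because distant queries then stop revealing the Hessian.

\section{Proof Outline}\label{sec:out}

\emph{Lower bound:} Normalize $M$ to a constant. The risk is essentially $\sqrt{1+\Phi}$, where $\Phi$ is a chain quadratic on $k\approx\sqrt Q$ hidden directions $u_1,\dots,u_k$ and the squared norm on their complement. Almost all of the noise falls in the well-conditioned complement, so the problem is easy for the ERM.

The square root keeps the informative part of the gradient bounded, and so prevents amplification. A query reveals something about $u_j,\dots,u_k$ only in proportion to its squared \emph{correlation} with $u_{j-1},\dots,u_k$, whatever its length. That correlation is in turn bounded by the information gathered so far. If $p_j(t)$ is the expected squared correlation with $u_j,\dots,u_k$ after $t$ samples, then up to a negligible term
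\[
p_j(t)\lesssim\frac1N\sum_{s<t}p_{j-1}(s),\qquad\text{and hence}\qquad p_j(t)\le\frac{(Ct/N)^{j-1}}{(j-1)!}.
\]
Information thus moves along the chain at $\mathcal O(1)$ links per $N$ samples. A good output must be correlated with the second half of the chain.

\emph{Upper bound:} The inner loop has to be accelerated, and it has to tolerate both noise and an unknown nonlinear perturbation. Lemma~\ref{lem:filter} shows that its impulse response at eigenvalue $\lambda$ is $\tO(\min\{\sqrt{\gamma\lambda},1/t\})$. The bound $1/t$ is uniform in $\lambda$, so nonlinear errors grow by only a polylogarithmic factor. The squares sum to $\tO(\sqrt{\gamma\lambda})$, so the noise has squared $H$-norm $\tO(\sqrt\gamma\,\Tr(H^{-1/2}\Sigma)/b)$. Keeping this below $r^2$ for $T$ steps takes $\tO(\Nh)$ samples. With two-point queries this noise cancels.

\section{Concluding Remarks}

Near the optimum, the burn-in of the first order oracle exceeds the benchmark $N$ by the square root of the model mismatch, capped at the square root of the condition number. A second query per sample removes the factor.

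Three questions remain open. First, the upper bounds here are local. From a distant starting point the lower bound still applies, but we do not know whether it is tight. Second, for risks with a globally Lipschitz Hessian our lower bound needs exponential dimension. Third, the lower bound treats the loss as a black box. It does not apply to generalized linear models, where one gradient reveals the direction of the feature vector.

\appendix
\section{Appendix}

The appendix has three parts.
\begin{itemize}
\item Section~\ref{app:lower} constructs the hard instances and bounds the speed at which they can be learned.
\item Section~\ref{app:upper} analyzes Algorithm~\ref{alg:inner}.
\item Section~\ref{app:main} proves the results of Section~\ref{sec:main}.
\end{itemize}

\subsection{Lemmas for the lower bound}\label{app:lower}

\subsubsection{The hard instances}

Fix an even integer $k\ge4$, a number $a\in(0,1]$ and a dimension $d\ge k^3$. Put
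\[
\alpha=\frac1{8k^2},\qquad\tau=\frac{a^2}{200k^{5/2}},\qquad B=C_Bk^2,
\]
where $C_B\ge7$ is a universal constant chosen in Lemma~\ref{lem:convex}. Let $\vartheta:\R^d\to[0,1]$ be a smooth radial function that equals $1$ for $\|w\|\le B$ and $0$ for $\|w\|\ge2B$, with $\|\nabla\vartheta\|\le C/B$ and $\|\nabla^2\vartheta\|\le C/B^2$.

An instance is indexed by orthonormal vectors $U=(u_1,\dots,u_k)$. Let $P$ be the projection onto their orthogonal complement. For $w\in\R^d$ write $x_i=\ip{u_i}w$, $x_{k+1}=0$ and $\Delta_i=x_i-x_{i+1}$. With $\phi(s)=(|s|-\tau)_+$ and $\psi(s)=(|s|-2\tau)_+$, define
\begin{gather*}
\Phi(w)=\|w\|^2-\sum_{i=1}^k\phi(x_i)^2+\Big(a-\frac{x_1}{\sqrt k}\Big)^2+\sum_{i=1}^k\psi(\Delta_i)^2,\\
F=\sqrt{1+\Phi},\qquad L(w)=\vartheta(w)F(w)+\frac\alpha2\|w\|^2 .
\end{gather*}
Note that $\Phi(w)\ge\|Pw\|^2$.

For $2\le j\le k$, let $\Phi_j$ be $\Phi$ without the terms $\phi(x_i)^2$ for $i\ge j$ and $\psi(\Delta_i)^2$ for $i\ge j-1$. Define $F_j$ and $L_j$ from $\Phi_j$ in the same way. Then $L_j$ depends only on $u_1,\dots,u_{j-1}$.

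\begin{lemma}\label{lem:convex}
$\|\nabla F\|\le3$ and $\|\nabla F_j\|\le3$ everywhere. If $C_B$ is large enough, $L$ is $\alpha/2$-strongly convex and has a $7$-Lipschitz gradient.
\end{lemma}
\begin{proof}
$\Phi$ is continuously differentiable, and it is quadratic on each of finitely many polyhedra. So it suffices to bound derivatives in their interiors. There,
\[
\Phi(w)=\|Gw-g\|^2+\sum_{i:|x_i|>\tau}(2\tau|x_i|-\tau^2)
\]
for a vector $g$ and a matrix $G$ with $\|G\|^2\le1+1/k+4\le6$. The last sum is nonnegative, so $\|Gw-g\|\le F$. Its gradient is $2p$ for a vector $p$ with $\|p\|\le\tau\sqrt k$. We get
\[
\nabla F=\frac{G^\top(Gw-g)+p}{F},\qquad\nabla^2F=\frac{G^\top G-\nabla F\nabla F^\top}{F}.
\]
For a unit vector $v$, $|\ip{\nabla F}v|\le\|Gv\|+\tau\sqrt k$. Hence $\|\nabla F\|\le3$ and $-6\tau\sqrt k\,I\preceq\nabla^2F\preceq6I$. Also $6\tau\sqrt k\le\alpha/4$. The same argument applies to $F_j$.

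On $\|w\|\le2B$ we have $F\le\sqrt2+6B\le8B$. So the terms of $\nabla^2(\vartheta F)$ other than $\vartheta\nabla^2F$ have norm at most $C/B$. This is at most $\alpha/4$ for large $C_B$, and the claim follows.
\end{proof}

Let $A$ be the matrix defined by
\[
\|w\|_A^2=\|Pw\|^2+\frac{x_1^2}{k}+\sum_{i=1}^k\Delta_i^2 .
\]
Since $x_i=\sum_{l\ge i}\Delta_l$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:A}
x_i^2\le k\sum_l\Delta_l^2\le k\|w\|_A^2,\qquad A\succeq I/k^2,\qquad\Tr A^{-1}\le d+k^3\le2d .
\end{equation}

\begin{lemma}\label{lem:inst}
The minimizer $\ws$ of $L$ satisfies $P\ws=0$ and $\Delta_i\ge2\tau+a/(5\sqrt k)$ for all $i$. Moreover, $A/2\preceq H\preceq2A$, $\|\ws\|_H\le4a$, and $(\mathcal A2)$ holds with a universal constant $M_0\ge1$.
\end{lemma}
\begin{proof}
\emph{The minimizer.} From $\frac\alpha2\|\ws\|^2\le L(0)=\sqrt{1+a^2}$ we get $\|\ws\|\le5k$, so $\vartheta=1$ near $\ws$. Write $F_*=F(\ws)\ge1$. Then $L(\ws)\le L(0)$ gives
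\[
F_*\le\sqrt2,\qquad\Phi(\ws)\le a^2,\qquad\alpha\|\ws\|^2\le a^2 .
\]
At $\ws$, put $t_0=(a-x_1/\sqrt k)/\sqrt k$ and $t_i=\operatorname{sign}(\Delta_i)\psi(\Delta_i)$ for $1\le i\le k$. Thus $|t_i-\Delta_i|\le2\tau$. The equation $\nabla L(\ws)=0$ says that $P\ws=0$ and
\[
t_{i-1}-t_i=\alpha F_*x_i+\max\{-\tau,\min\{x_i,\tau\}\},\qquad1\le i\le k .
\]
Let $\bar t=\max_{0\le i\le k}|t_i|$. As $|x_i|\le k(\bar t+2\tau)$, summing these equations gives $|t_i-t_0|\le\bar t/4+2k\tau$. Hence $\bar t\le\frac43|t_0|+\frac83k\tau$, and so
\[
|t_i-t_0|\le|t_0|/3+3k\tau .
\]
By the definition of $t_0$,
\[
\frac a{\sqrt k}=t_0+\frac1k\sum_i\Delta_i\le2t_0+\frac{|t_0|}3+4k\tau .
\]
Since $k\tau\le a/(100\sqrt k)$, this forces $t_0\ge0.41a/\sqrt k$. Then $t_i\ge a/(5\sqrt k)$ for all $i$, and $\Delta_i=t_i+2\tau$.

\emph{The Hessian.} Write $\eta=w-\ws$. If $\|\eta\|_A\le a/(5\sqrt k)$, every $\Delta_i$ and every $x_i$ at $w$ is at least $2\tau$. In this ball $\Phi$ therefore agrees with the quadratic
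\[
\Phi^\circ(w)=\|Pw\|^2+\sum_i(2\tau x_i-\tau^2)+\Big(a-\frac{x_1}{\sqrt k}\Big)^2+\sum_i(\Delta_i-2\tau)^2,
\]
whose Hessian is $2A$. Let $g=\nabla F(\ws)=-\alpha\ws$. Then $\|g\|_{A^{-1}}^2\le k^2\alpha^2\|\ws\|^2\le1/8$. So $H=(A-gg^\top)/F_*+\alpha I$ lies between $A/2$ and $2A$.

At $\ws$ we have $\sum_i\Delta_i^2\le2\Phi(\ws)+8k\tau^2\le3a^2$. By \eqref{eq:A}, $\|\ws\|_A^2\le6a^2$, and so $\|\ws\|_H\le4a$.

\emph{Assumption $(\mathcal A2)$.} Since $H$ and $A$ agree up to a factor of two, it suffices to show that
\begin{equation}\label{eq:A2goal}
\|\nabla F(w)-g-\nabla^2F(\ws)\eta\|_{A^{-1}}\le C\|\eta\|_A^2\qquad\text{for }\|\eta\|_A\le2 .
\end{equation}
Here we use that $\|w\|\le7k\le B$ in this ball, so $\vartheta=1$ on it. Completing the square gives
\[
1+\Phi^\circ(w)=F_*^2\big(1-\|g\|_{A^{-1}}^2\big)+\|\eta+F_*A^{-1}g\|_A^2 ,
\]
and the first term is at least $7/8$. Hence, in the $A$-norm, $F^\circ=\sqrt{1+\Phi^\circ}$ has gradient of norm at most $1$ and universally bounded third derivative. This proves \eqref{eq:A2goal} with $F^\circ$ in place of $F$, and settles the case $\|\eta\|_A\le a/(5\sqrt k)$.

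For the remaining case, a term by term comparison gives $\|\nabla\Phi-\nabla\Phi^\circ\|\le20\tau\sqrt k$ everywhere. As $\|\eta\|\le2k$, it follows that $|F-F^\circ|\le|\Phi-\Phi^\circ|\le40\tau k^{3/2}$. We now use the identity
\begin{equation}\label{eq:quot}
\nabla F-\nabla F^\circ=\frac{\nabla\Phi-\nabla\Phi^\circ}{2F}+\frac{F^\circ-F}{F}\,\nabla F^\circ .
\end{equation}
It yields $\|\nabla F-\nabla F^\circ\|_{A^{-1}}\le50\tau k^{3/2}=a^2/(4k)$. This is at most $7\|\eta\|_A^2$ when $\|\eta\|_A>a/(5\sqrt k)$.
\end{proof}

\subsubsection{The speed of information}

For $1\le j\le k$ define, with the convention $0/0=0$,
\[
y_j(w)=\frac{\sum_{i\ge j}x_i^2}{\|Pw\|^2+\sum_{i\ge j}x_i^2},\qquad Y_j(w)=y_j(w)\,\mathbf 1\{y_j(w)>\theta\},\qquad\theta=\frac{\tau^2}{4B^2}.
\]
Thus $y_j(w)$ is the squared correlation of $w$ with the span of $u_j,\dots,u_k$, after $u_1,\dots,u_{j-1}$ have been projected out.

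\begin{lemma}\label{lem:signal}
There is a universal $C_1$ such that $\|\nabla L(w)-\nabla L_j(w)\|^2\le C_1Y_{j-1}(w)$ for all $w$ and all $2\le j\le k$.
\end{lemma}
\begin{proof}
The left side vanishes for $\|w\|\ge2B$, so assume $\|w\|<2B$. Let $S^2=\sum_{i\ge j-1}\phi(x_i)^2$. From $\psi(\Delta_i)\le\phi(x_i)+\phi(x_{i+1})$ we obtain
\[
|\Phi-\Phi_j|\le4S^2,\qquad|F-F_j|\le2S,\qquad\|\nabla\Phi-\nabla\Phi_j\|\le10S .
\]
Identity \eqref{eq:quot}, with $F_j$ in place of $F^\circ$, and Lemma~\ref{lem:convex} give $\|\nabla F-\nabla F_j\|\le\min\{6,11S/F\}$. Since $F,F_j\le8B$, we also have $\|\nabla\vartheta\|\,|F-F_j|\le C\min\{1,S/F\}$. Therefore
\[
\|\nabla L-\nabla L_j\|^2\le C\min\{1,S^2/F^2\}\le2Cy_{j-1}(w).
\]
The last step uses $S^2\le\sum_{i\ge j-1}x_i^2$ and $F\ge\|Pw\|$. If $S=0$, the left side is zero. If $S>0$, then $|x_i|>\tau$ for some $i\ge j-1$, so $y_{j-1}>\theta$ and $y_{j-1}=Y_{j-1}$.
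\end{proof}

\begin{lemma}\label{lem:speed}
Let $d\ge32k/\theta$ and let $U$ be uniformly random. Suppose each query $w$ is answered by $\nabla L(w)+z$, with fresh $z\sim\mathcal N(0,\frac\nu dI)$. Let $w_{t+1}$ be the point that a one-point algorithm produces after $t$ answers, and let $v=8C_1/\nu$. Then for $1\le j\le k$ and $t\ge0$,
\[
p_j(t):=\E\,Y_j(w_{t+1})\le\frac{(vt)^{j-1}}{(j-1)!}+e^{vt-k}.
\]
\end{lemma}
\begin{proof}
The case $j=1$ holds because $Y_1\le1$. Let $j\ge2$. Let $\mathbb P$ be the joint law of $U$, the random seed of the algorithm, and the first $t$ answers. Let $\mathbb P_j$ be the corresponding law when the answers are $\nabla L_j(w)+z$. The chain rule for relative entropy and Lemma~\ref{lem:signal} give
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_j)=\frac d{2\nu}\sum_{s=1}^t\E\|\nabla L(w_s)-\nabla L_j(w_s)\|^2\le\frac{C_1d}{2\nu}\sum_{s=0}^{t-1}p_{j-1}(s).
\]

Under $\mathbb P_j$, condition on $u_1,\dots,u_{j-1}$, the seed and the answers. Then $w_{t+1}$ is fixed, and $(u_j,\dots,u_k)$ is a uniform frame in a space of dimension $d'=d-j+1\ge d/2$. So $y_j(w_{t+1})$ is either zero or distributed as $y=\sum_{i\le k-j+1}g_i^2/\|g\|^2$, with $g\sim\mathcal N(0,I_{d'})$. As $y$ is independent of $\|g\|$, Jensen's inequality gives
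\[
\E e^{d'y/4}\le\E e^{\|g\|^2y/4}\le2^{k/2}.
\]
Consequently,
\[
\E_{\mathbb P_j}\,e^{dY_j(w_{t+1})/16}\le1+e^{-d\theta/16}\,2^{k/2}\le1+e^{-k}.
\]

The variational inequality $\E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb P_j)+\ln\E_{\mathbb P_j}e^X$, together with $d\ge16$, now yields
\[
p_j(t)\le v\sum_{s=0}^{t-1}p_{j-1}(s)+e^{-k}.
\]
Insert the bound for $p_{j-1}$, which is nondecreasing in $s$, and bound the sum by the integral over $[0,t]$. This completes the induction on $j$.
\end{proof}

\subsection{Lemmas for the upper bound}\label{app:upper}

\subsubsection{The impulse response of the inner loop}

\begin{lemma}\label{lem:filter}
There are real functions $h_1,\dots,h_T$ on $(0,1/2]$ with the following property. If the vectors $g_t$ in Algorithm~\ref{alg:inner} are written as $g_t=Hv_t+f_t$, then
\begin{equation}\label{eq:conv}
v_t=-\Hi\sum_{s<t}h_{t-s}(\gamma H)f_s .
\end{equation}
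For $x\in(0,1/2]$ and $1\le t\le T$,
\[
|h_t(x)|\le CJ^2\min\{\sqrt x,1/t\},\qquad\Big|1-\sum_{t=1}^Th_t(x)\Big|\le\frac{CJ^2}{T\sqrt x}.
\]
\end{lemma}
\begin{proof}
\emph{Generating functions.} Let $a_j=2^{2-j}$ and
\[
q(s)=\frac1J\sum_{j=1}^J\frac1{s(s+a_j)},\qquad\text{so that}\qquad q(1)=\frac1J\sum_j\beta_j\le1 .
\]
We use power series in $\zeta$ and write $s=1-\zeta$. Let $g(\zeta)=\sum_tg_t\zeta^t$. The values of $p_j$ after step $t$ have generating function $g(\zeta)/(s+a_j)$. The values $u_t$ of $u$ after step $t$ therefore have generating function $q(s)g(\zeta)$. The last update of the loop says that $v_t=-\gamma(u_t-q(1)g_t)$. Substituting $g_t=Hv_t+f_t$ gives \eqref{eq:conv}, with
\[
h(\zeta)=\sum_{t\ge1}h_t(x)\zeta^t=1-\frac1{Z},\qquad Z=1+x\big(q(s)-q(1)\big).
\]

\emph{A lower bound on $|Z|$.} Let $|\zeta|\le1-1/T$. Then $\operatorname{Re}s>0$ and $1/T\le|s|\le2$. By symmetry we may assume $\arg s\in[0,\pi/2)$. Every $s(s+a_j)$ then has argument in $[\arg s,2\arg s]$. Some $j_*$ satisfies $|s|\le a_{j_*}\le2|s|$. For this index, $s(s+a_{j_*})$ has modulus at most $3|s|^2$ and argument at most $\frac32\arg s$. There are two cases.
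\begin{itemize}
\item If $\arg s\le\pi/4$, all terms of $q(s)$ have nonnegative real part. The term $j_*$ gives $\operatorname{Re}q(s)\ge\cos(3\pi/8)/(3J|s|^2)$.
\item If $\arg s>\pi/4$, all terms have nonpositive imaginary part. The term $j_*$ gives $|\operatorname{Im}q(s)|\ge\sin(\pi/4)/(3J|s|^2)$.
\end{itemize}
Put $y=x/|s|^2$. The number $1-xq(1)$ is real and at least $1/2$, so in both cases $|Z|\ge y/(8J)$. Since $|q(s)|\le|s|^{-2}$, we also have $|Z|\ge1/2-y$. Together these give
\[
|Z|\ge\frac{1+y}{26J}.
\]
In particular, $h$ is analytic on the disc $|\zeta|\le1-1/T$.

\emph{The coefficients.} The sequence $1-\sum_{l\le t}h_l(x)$ has generating function $\bar h=1/(sZ)$. Using $|q(s)-q(1)|\le5|s|^{-2}$ and $|q'(s)|\le2|s|^{-3}$, we get
\[
|h|\le\frac{CJx}{x+|s|^2},\qquad|h'|\le\frac{CJ^2x|s|}{(x+|s|^2)^2}\le\frac{CJ^2\sqrt x}{x+|s|^2},\qquad|\bar h'|\le\frac{|h'|}{|s|}+\frac1{|s|^2|Z|}\le\frac{CJ^2}{x+|s|^2}.
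\]
On the circle $\zeta=(1-1/T)e^{i\varphi}$, $|\varphi|\le\pi$, we have $|s|\ge|\varphi|/\pi$. Hence $\int(x+|s|^2)^{-1}d\varphi\le C/\sqrt x$. Also $(1-1/T)^{-t}\le4$ for $t\le T$. Cauchy's formula for the coefficients of $h$, $h'$ and $\bar h'$ gives the three bounds.
\end{proof}

\subsubsection{Concentration}

We use the Bernstein inequality of \citet[Theorem~3.3]{pinelis} in the following form. Suppose that martingale differences $X_i$ in a Euclidean space satisfy $\sum_i\E[\|X_i\|^p\mid\mathcal F_{i-1}]\le\frac{p!}2V\Gamma^{p-2}$ almost surely, for all integers $p\ge2$. Then
\[
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2(V+\Gamma u)}\Big).
\]
Define $\chi$ by the decomposition $\nabla\ell(w;z)=\nabla L(w)+\xi(z)+\chi(w;z)$. Both $\xi$ and $\chi$ have mean zero.

\begin{lemma}\label{lem:conc}
Let $W_i$ be fixed matrices and $z_i$ fresh samples. Let $w_i$ be determined before $z_i$ is drawn, with $\|w_i-\ws\|_H\le D\le1/M$. Each of the following holds with probability at least $1-\delta/(6n)$:
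\begin{align}
\Big\|\sum_iW_i\,\xi(z_i)\Big\|&\le\Lambda\Big(\sum_i\Tr(W_i\Sigma W_i^\top)\Big)^{1/2},\label{eq:add}\\
\Big\|\sum_iW_i\,\chi(w_i;z_i)\Big\|&\le\Lambda D\bigg(\Big(R^2\sum_i\|W_i\|^2\Big)^{1/2}+\frac{R^2}{\sqrt\mu}\max_i\|W_i\|\bigg).\label{eq:mult}
\end{align}
\end{lemma}
\begin{proof}
Apply $(\mathcal A3)$ to the rows of a matrix $W$ and use Minkowski's inequality in $L^{p/2}$. This gives $\E\|W\xi\|^p\le\frac{p!}2K^{p-2}\Tr(W\Sigma W^\top)^{p/2}$. So for \eqref{eq:add} we may take $V=\sum_i\Tr(W_i\Sigma W_i^\top)$ and $\Gamma=K\sqrt V$.

For \eqref{eq:mult}, co-coercivity of the gradient of a smooth convex function and $(\mathcal A2)$ give
\[
\E\|\chi(w;z)\|^2\le\E\|\nabla\ell(w;z)-\nabla\ell(\ws;z)\|^2\le R^2\ip{\nabla L(w)}{w-\ws}\le2R^2D^2 .
\]
Also $\|\chi(w;z)\|\le2R^2D/\sqrt\mu$. So we may take $V=2R^2D^2\sum_i\|W_i\|^2$ and $\Gamma=2R^2D\mu^{-1/2}\max_i\|W_i\|$. Both claims now follow from the choice of $\Lambda$.
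\end{proof}

\subsubsection{Accuracy of the inner loop}

\begin{lemma}\label{lem:inner}
Assume the hypotheses of Theorem~\ref{thm:upper}. Let $\|w-\ws\|_H\le r$ and $\|f\|_{\Hi}\le r$. With probability at least $1-4T\delta/(6n)$, Algorithm~\ref{alg:inner} returns $v_T$ with $\|v_T+\Hi f\|_H\le3\Lambda^{-4}r$.
\end{lemma}
\begin{proof}
Let $\omega=\sqrt{\gamma\mu}\in[(2\kappa)^{-1/2},1]$. We have $T\le2\Lambda^6/\omega\le m\le n$. Hence $b\ge n/(4\Lambda T)$ and
\begin{equation}\label{eq:b}
\omega/b\le8\Lambda^7/n .
\end{equation}
By the choice of $\Lambda$, we may assume that $\Lambda\ge100$, that $1+\ln T\le\Lambda$, and that the factor $CJ^2$ in Lemma~\ref{lem:filter} is at most $\Lambda^2$. In particular $\sum_{t\le T}\|h_t(\gamma H)\|\le\Lambda^3$.

Write $g_s=Hv_s+f+e_s+\epsilon_s$. Here $e_s=\nabla L(w+v_s)-\nabla L(w)-Hv_s$, and $\epsilon_s$ is the batch average of
\[
\xi(z_i)-\xi(z_i')+\chi(w+v_s;z_i)-\chi(w;z_i').
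\]
Call step $s$ \emph{good} if $\|v_s\|_H\le2\Lambda^3r$. At a good step, both query points are within $D=3\Lambda^3r\le1/M$ of $\ws$. By $(\mathcal A2)$,
\begin{equation}\label{eq:nonlin}
\|e_s\|_{\Hi}\le M(9\Lambda^6+1)r^2\le10\Lambda^{-8}r .
\end{equation}

\emph{The noise.} Fix $t\le T$. By \eqref{eq:conv}, a sample drawn at step $s<t$ enters $-H^{1/2}v_t$ with weight $W=h_{t-s}(\gamma H)H^{-1/2}/b$. We use Lemma~\ref{lem:filter} and the inequality $\sum_{l\ge1}\min\{x,l^{-2}\}\le2\sqrt x$. Summing over the $b$ samples of every step gives
\[
\sum\Tr(W\Sigma W^\top)\le\frac{2\Lambda^4\omega}{b}\cdot\frac{\Nh}{M^2},\qquad\sum\|W\|^2\le\frac{2\Lambda^4\omega}{b\mu},\qquad\max\|W\|\le\frac{\Lambda^2\omega}{b\sqrt\mu}.
\]
Apply Lemma~\ref{lem:conc} to each of the four kinds of noise terms and each $t\le T$. In doing so, replace $\chi(w+v_s;\cdot)$ by $\chi(\ws;\cdot)=0$ at steps that are not good.

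In the two-point version the two $\xi$ sums cancel. In the one-point version, \eqref{eq:b} and $n\ge\Lambda^{50}\Nh$ bound each of them by $4\Lambda^{-18.5}/M=4\Lambda^{-4.5}r$. In both versions, $n\ge\Lambda^{50}\kappa$ bounds each $\chi$ sum by $15\Lambda^{-15.5}r$. So with the stated probability, the modified noise has total norm at most $\Lambda^{-4}r$ for all $t\le T$.

\emph{Induction.} Work on this event. Step $0$ is good. If all steps before $t$ are good, the modification has no effect up to time $t$. Then \eqref{eq:conv} and \eqref{eq:nonlin} give
\[
\Big\|v_t+\sum_{l\le t}h_l(\gamma H)\Hi f\Big\|_H\le10\Lambda^{-5}r+\Lambda^{-4}r\le2\Lambda^{-4}r .
\]
Hence $\|v_t\|_H\le2\Lambda^3r$, and step $t$ is good. Finally, Lemma~\ref{lem:filter} gives $\|I-\sum_{l\le T}h_l(\gamma H)\|\le\Lambda^2/(T\omega)\le\Lambda^{-4}$. The claim follows from the last display with $t=T$.
\end{proof}

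\subsection{Main Results}\label{app:main}

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{app:pflower}
\begin{proof}
Replacing $\ell(w;z)$ by $s^2\ell(w/s;z)$ multiplies $\sigma$ and $D_0$ by $s$, divides $M$ by $s$, and multiplies excess risks by $s^2$. It leaves $\kappa$, $\rho$ and $N$ unchanged. So we may assume $M=M_0$.

Let $k$ be the largest even integer with $112k^2\le Q$, and let $a=D_0/4$. Then $32k/\theta\le Ck^{10}/a^4$, so the hypothesis on $d$ covers the requirements of Section~\ref{app:lower}. Take the instances of that section with $\Sigma=\frac\nu dI$, where $\nu=\sigma^2d/\Tr\Hi$. This number does not depend on $U$. By Lemma~\ref{lem:inst} and \eqref{eq:A}, $\nu\ge\sigma^2/4=N/(4M_0^2)$.

Lemmas~\ref{lem:convex} and~\ref{lem:inst} give $(\mathcal A1)$, $(\mathcal A2)$, $\kappa\le14/\alpha\le Q$ and $\|\ws\|_H\le D_0$. Gaussian noise satisfies $(\mathcal A3)$ with $K=1$. Also $\rho=d\|\Hi\|/\Tr\Hi\le\kappa$. This proves the first two claims.

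For the third, draw $U$ uniformly, let $j=k/2+1$, and regard $\widehat w$ as $w_{n+1}$. If $c$ is small enough, $n\le c\sqrt QN$ implies $vn\le k/20$. Lemma~\ref{lem:speed} then gives
\[
\E\,Y_j(\widehat w)\le(e/10)^{k/2}+e^{-19k/20}\le2e^{-k/2}.
\]
Suppose that $\|\widehat w-\ws\|_A\le a/20$. Lemma~\ref{lem:inst} gives $\ip{u_j}{\ws}\ge a\sqrt k/10$ and $P\ws=0$. By \eqref{eq:A}, $\ip{u_j}{\widehat w}\ge a\sqrt k/20$, while $\|P\widehat w\|\le a/20$. Therefore $Y_j(\widehat w)\ge1/2$. By Markov's inequality, this has probability at most $4e^{-k/2}\le e^{-c\sqrt Q}$. The same bound holds for some fixed $U$.

Otherwise $\|\widehat w-\ws\|_H\ge a/30$. By \eqref{eq:risk} and convexity, $L(\widehat w)-L(\ws)\ge(a/30)^2/6\ge cD_0^2$.
\end{proof}

\emph{The analytic variant.} Set $\tau=0$, $\vartheta\equiv1$ and $\theta=0$. Then $\Phi=\Phi^\circ$ is a quadratic, and Lemmas~\ref{lem:convex}--\ref{lem:signal} hold with the same proofs. In Lemma~\ref{lem:speed}, the exponential moment is at most $2^{k/2}$. This contributes at most $6k/d$ to the recursion, which is at most $e^{-k}$ when $d\ge6ke^k$. The rest is unchanged.

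\subsubsection{Proof of Corollary~\ref{cor:erm}}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $D_0=1/M$ and with $M$ chosen so that $n=c\sqrt Q\,M^2\sigma^2$. This gives the first bound.

The ERM minimizes $L(w)+\ip{\bar z}w$, where $\bar z$ is the sample mean. Let $s=\|\bar z\|_{\Hi}$, so that $\E s^2=\sigma^2/n$. With probability at least $0.99$ we have $s^2\le100\sigma^2/n$, and then $s<1/(4M)$ for $Q\ge C$. On the ellipsoid $\|\eta\|_H=2s$, $(\mathcal A2)$ gives
\[
\ip{\nabla L(\ws+\eta)+\bar z}{\eta}\ge4s^2-8Ms^3-2s^2>0 .
\]
By convexity the ERM lies inside this ellipsoid. By \eqref{eq:risk} its excess risk is at most $4s^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The choice of $\Lambda$ ensures $E+1\le\varepsilon\Lambda/6$. So the number of samples is at most $m_E+3(E+1)m\le n$. The number of serial updates is $(E+1)(T+1)$, and the memory bound is immediate. In both versions $n\ge\Lambda^{50}N$. Hence $\Dmin\le r$, and $D^{(e)}\le r$ for all $e$.

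We show by induction that $\eta_e=w_e-\ws$ satisfies $\|\eta_e\|_H\le D^{(e)}$. This holds for $e=0$. In epoch $e$, write $\widehat g=\nabla L(w_e)+\bar\xi_e+\bar\chi_e$, where the bars denote averages over $m_e\ge n/(2\Lambda)$ samples. Lemma~\ref{lem:conc} with $W_i=H^{-1/2}/m_e$ gives
\[
\|\bar\xi_e\|_{\Hi}\le\frac{\Lambda\sigma}{\sqrt{m_e}}\le\frac{\Dmin}4,\qquad\|\bar\chi_e\|_{\Hi}\le\Lambda D^{(e)}\Big(\sqrt{\frac\kappa{m_e}}+\frac\kappa{m_e}\Big)\le\Lambda^{-20}D^{(e)} .
\]
By $(\mathcal A2)$, $\|\nabla L(w_e)-H\eta_e\|_{\Hi}\le\Lambda^{-14}D^{(e)}$. Hence
\[
\|\widehat g-H\eta_e-\bar\xi_e\|_{\Hi}\le\Lambda^{-4}D^{(e)}\qquad\text{and}\qquad\|S\widehat g\|_{\Hi}\le r .
\]
Lemma~\ref{lem:inner} now gives $\|w_{e+1}-w_e+\Hi\widehat g\|_H\le6\Lambda^{-4}D^{(e)}$. Therefore
\begin{equation}\label{eq:epoch}
\|\eta_{e+1}+\Hi\bar\xi_e\|_H\le7\Lambda^{-4}D^{(e)} .
\end{equation}
It follows that $\|\eta_{e+1}\|_H\le D^{(e)}/2$, which completes the induction. The total failure probability is at most $(E+1)(4T+2)\delta/(6n)\le\delta$.

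Since $D^{(E)}=\Dmin$, the right side of \eqref{eq:epoch} at $e=E$ is $7\Lambda^{-2}\sigma/\sqrt n$. This proves \eqref{eq:linear}. On $\mathcal E$ we also have $M\|\widehat w-\ws\|_H\le\varepsilon$. So \eqref{eq:risk} and Minkowski's inequality give
\[
\E\big[(L(\widehat w)-L(\ws))\mathbf 1_{\mathcal E}\big]\le\frac{1+\varepsilon}2\Big(\frac\sigma{\sqrt{m_E}}+\frac{\varepsilon\sigma}{\sqrt n}\Big)^2\le(1+10\varepsilon)\frac{\sigma^2}{2n}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rho}}
\begin{proof}
\emph{The preconditioner.} Query $n_0=\lceil12K^2d^2\kappa^2/\delta\rceil$ gradients at $w_0$, and let $\widehat\Sigma$ be their empirical second moment matrix. Put
\[
\lambda=\mu\Big(\kappa^2D_0^2+\frac{\sigma^2}d\Big),\qquad G=\widehat\Sigma+2\lambda I,\qquad\Gamma=\frac{8\rho\sigma^2}d+6\kappa^2D_0^2 .
\]
Let $\widehat\Sigma_*$ be the empirical second moment matrix of $\xi$ on the same samples. By $(\mathcal A1)$, $\|\nabla\ell(w_0;z)-\xi(z)\|^2\le\lambda$. Hence
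\[
\widehat\Sigma\preceq2\widehat\Sigma_*+2\lambda I\qquad\text{and}\qquad\widehat\Sigma_*\preceq2\widehat\Sigma+2\lambda I .
\]
By $(\mathcal A3)$ and $\Tr\Sigma\le\kappa\mu\sigma^2$,
\[
\E\|\widehat\Sigma_*-\Sigma\|_F^2\le\frac{\E\|\xi\|^4}{n_0}\le\frac{12K^2(\Tr\Sigma)^2}{n_0}\le\delta\lambda^2 .
\]
So $\|\widehat\Sigma_*-\Sigma\|\le\lambda$ with probability at least $1-\delta$. On this event, using $\Sigma\preceq(\rho\sigma^2/d)H$,
\[
\Sigma\preceq2G,\qquad G\preceq2\Sigma+6\lambda I\preceq\Gamma H .
\]

\emph{The preconditioned problem.} Run Algorithm~\ref{alg:outer} on $\ell'(w';z)=\ell(G^{-1/2}w';z)$ with $n$ fresh samples. The quantities $M$, $\sigma$, $K$, $D_0$ and both error bounds are invariant under this change of variables. For $\ell'$ we may take $\mu'=1/\Gamma$, $R'^2=R^2/(2\lambda)$ and $\gamma=1/(2R'^2)$. Thus $\kappa'\le4\kappa\rho\le4d\kappa^2$.

Moreover, $\Tr\Sigma'\le2d$. By the Cauchy--Schwarz inequality and $MD_0\le1$,
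\[
\Nh'\le M^2\sigma\sqrt{2d\Gamma}\le4\sqrt\rho\,N+4\sqrt{Nd\kappa^2}\le6\sqrt\rho\,N+2d\kappa^2 .
\]
So $n\ge\Lambda^{50}(\kappa'+\Nh')$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsubsection{Comparison of the mismatch factors}

Let $X$ solve $HX+XH=\Sigma$. The mismatch factor of \citet{jain18a} is $\rho_{\rm m}=d\|X\|/\Tr X$.

\begin{lemma}\label{lem:rho}
$\rho_{\rm m}\le\rho\le2\log_2(2\kappa)\,\rho_{\rm m}$.
\end{lemma}
\begin{proof}
Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$, and let $S=H^{-1/2}\Sigma H^{-1/2}$. The map $S\mapsto2X$ multiplies entry $(i,j)$ by $c_{ij}=2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$. It preserves the trace and fixes $I$. It also preserves the positive semidefinite order, since $X=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt$. Hence $\|2X\|\le\|S\|$, which is the first inequality.

Let $v$ be a unit top eigenvector of $S$, so that $S\succeq\|S\|vv^\top$. Then $\|2X\|\ge\|S\|\sum_{i,j}c_{ij}v_i^2v_j^2$. The eigenvalues fall into at most $\log_2(2\kappa)$ dyadic groups, and $c_{ij}\ge1/2$ within each group. By the Cauchy--Schwarz inequality, the last sum is at least $1/(2\log_2(2\kappa))$.
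\end{proof}

\end{document}
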